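# How Much Does an Imperfect Representation Cost In-Context Learning: Tight Size Bounds on the Hidden Factor Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden factor task, a Transformer must infer which of $n_e$ image factors generates the labels, and how the $n_v$ values of that factor are labelled. Fu et al. (2023) constructed a Transformer of hidden size $O(n_en_v+L)$ for $L$ examples, assuming a perfect in-weights component. We remove this assumption and determine what imperfection costs in their linear-attention architecture. Let the representation have probe accuracy $\alpha>1/n_v$, with arbitrary errors, and put $\kappa=\alpha/(\alpha-1/n_v)^2$. We construct a single-head, constant-depth Transformer whose in-context accuracy is at least nearly $\alpha$. It has hidden size $\tilde O(n_e+\sqrt{(n_e+n_v)\kappa})$, keeps $\tilde O((n_e+n_v)\kappa)$ numbers in attention, and uses $\tilde O(n_v\kappa)$ examples. In the worst case over representations, the hidden size and the number of examples are optimal up to logarithms. For $\alpha$ bounded away from 1, so is the attention size, among networks of every depth. The lower bound depends only logarithmically on the context length, so a model well below the size threshold cannot succeed with any polynomial number of examples.

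## 1 Introduction

A Transformer that learns from examples in its prompt (Brown et al., 2020) relies on features already stored in its weights. Fu et al. (2023) call these features the *in-weights component* and study them on a synthetic task. In their experiments, improving this component lets small models learn in context.

Their main theoretical result, Proposition 3.3, treats a perfect in-weights component. It adds three layers with $n_e$ heads and hidden size $O(n_en_v+L)$, which find the hidden factor and copy the appropriate label. The later version of their work (Fu et al., 2024) keeps the assumption of perfection. Neither version proves anything about a representation that makes errors, or shows that a worse representation needs a larger model.

We ask *how large the Transformer must be, as a function of the quality of its representation.*

### 1.1 Main conclusions

Let $\alpha$ be the probe accuracy of the representation, and define

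$$\gamma=\alpha-\frac1{n_v}>0,\qquad \kappa=\frac{\alpha}{\gamma^2}.$$

(i) Any advantage $\gamma$ of the probe over chance can be converted almost entirely into in-context accuracy. No noise model is needed.

(ii) The worst-case cost is governed by $\kappa$. For $\alpha$ bounded away from 1, attention size $(n_e+n_v)\kappa$ and context length $n_v\kappa$ are necessary and simultaneously sufficient, up to logarithms.

(iii) For a perfect representation, the hidden size drops from $O(n_en_v+L)$ to the optimal $\tilde\Theta(n_e+\sqrt{n_v})$.

### 1.2 Contributions

- We give a construction for every representation that beats chance, with size independent of $L$ (Proposition 3.2 and Corollary 3.3).
- We prove a lower bound for all depths and context lengths (Proposition 3.5). Its main ingredient is a relative-entropy inequality that controls what a reversible state can learn from noisy pairs.
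- Together these give a size threshold for in-context learning, which falls as the representation improves (Corollary 3.6).

## 2 Task Design

This section specifies the data, the model and the scores, and then compares our setting with earlier work.

### 2.1 Dataset construction

We use the setting $D_{\rm rnd}$ of Fu et al., with $n_e,n_v\ge2$. A random image $x$ has factor values $v(x)=(v^{(1)},\dots,v^{(n_e)})$, uniform on $[n_v]^{n_e}$. It may also contain other variation.

Each sequence independently draws a uniform **hidden factor** $e\in[n_e]$ and a uniform permutation $\pi$ of $[n_v]$. Its images are i.i.d., and its labels are $y_t=\pi(v^{(e)}(x_t))$. Given the separate tokens $x_1,y_1,\dots,x_i,y_i,x_{i+1}$, the model predicts $y_{i+1}$.

### 2.2 Model

We use the causal Transformer of Definition 3.1 of Fu et al., in which softmax is replaced by the identity. At position $s$, a head forms a query $\mathbf q_s$, a key $\mathbf k_s$ and a value $\mathbf v_s$ by linear maps, and returns

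$$\mathbf q_s^{\rm T}\mathbf A_s,\qquad \mathbf A_s=\sum_{s'\le s}\mathbf k_{s'}\mathbf v_{s'}^{\rm T}.\tag{1}$$

Head outputs are projected and added to the hidden state. A residual ReLU MLP with one hidden layer follows. Labels and positions have embedding tables, and the prediction is the argmax of a linear readout.

We measure three resources.

- The **hidden size** $d$ is the dimension of the hidden state.
- The **attention size** $N$ is the total number of entries of the matrices $\mathbf A_s$, over all heads and layers. As usual, the heads of a layer share $d$ key and $d$ value dimensions, so $N\le\text{depth}\cdot d^2$.
- The **precision** is $p$ if all key and value entries are, in a fixed unit, integers of absolute value at most $2^p$. The sums in (1) are exact.

### 2.3 Exploration framework

**In-weights comp. score.** A *representation* is an arbitrary map $x\mapsto u(x)\in[n_v]^{n_e}$, where $u^{(j)}$ is the output of the in-weights probe for factor $j$. Its score is

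$$\alpha=\frac1{n_e}\sum_j\Pr\big[u^{(j)}=v^{(j)}\big].$$

The layers we study receive an image as $u(x)$, written in $n_e$ coordinates. Their weights may depend on the law of $(u,v)$, but not on $e$ or $\pi$.

A perfect in-weights component in the sense of Fu et al. gives $\alpha=1$. It maps the values of each factor linearly to orthonormal vectors, and one more linear map sends the vector of value $a$ to the number $a$.

**In-context comp. score.** The score $\mathrm{srs}_i$ is the probability that a probe on the query token recovers $e$ after $i$ examples.

**In-context learning score.** This is $\mathrm{cls}_i=\mathrm{acc}_i-\mathrm{acc}_0$, where $\mathrm{acc}_i$ is the accuracy after $i$ examples. Every model has $\mathrm{acc}_0=1/n_v$.

### 2.4 Comparison with other analyses

Table 1: Comparison with the earlier construction, at a fixed target accuracy. Tildes hide logarithmic factors.

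| | Fu et al. | Here, $\alpha=1$ | Here, any $\alpha>1/n_v$ |
|---|---|---|---|
| Representation errors | none | none | arbitrary |
| Layers | 3 | 11 | 11 |
| Heads per layer | $n_e$ | 1 | 1 |
| Hidden size | $O(n_en_v+L)$ | $\tilde O(n_e+\sqrt{n_v})$ | $\tilde O(n_e+\sqrt{(n_e+n_v)\kappa})$ |
| Attention size | grows with $L$ | $\tilde O(n_e+n_v)$ | $\tilde O((n_e+n_v)\kappa)$ |
| Shown optimal | – | $d$, context length | $d$, context length; $N$ if $\alpha\le0.9$ |

**Comparison with recall lower bounds.** Arora et al. (2024), Wen et al. (2024) and Bhattamishra et al. (2024) bound the state of recurrent models by counting the information that must be remembered. Here this gives about $n_v$ bits. No argument valid for all recurrent models can give much more. On the hard representation of Section 3.2, such a model can estimate the probabilities $\Pr[u^{(j)}=a,\,y=b]$ one at a time with a reusable counter. It then succeeds with $\tilde O(n_v)$ bits and polynomial context. The factor $\kappa$ and the term $n_e$ in our bound therefore require the specific structure of (1).

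## 3 Results

Section 3.1 gives the construction, Section 3.2 the lower bound, and Section 3.3 the resulting threshold.

### 3.1 What can be built on an imperfect in-weights component?

**Key points.** **1) Probe accuracy alone is enough for in-context learning. 2) The model need not grow with the context.**

Prediction needs no further assumption. Naming the hidden factor does need one, since a representation can confuse two factors completely.

**Definition 3.1.** *(Separated representation) A representation is separated if $\Pr[u^{(j)}=v^{(j)}]\ge1/n_v+\gamma/2$ for every $j$, and $u^{(j)}$ is independent of $v^{(j')}$ for every $j'\ne j$.*

**Proposition 3.2.** *Take any representation with score $\alpha>1/n_v$. For $0<\varepsilon<1/6$ and $0<\delta<1$, put*

$$\lambda=\ln\frac{8n_en_v^2}{\delta},\qquad n=\Big\lceil\frac{300\kappa\lambda}{\varepsilon^4}\Big\rceil,\qquad w=n_e\Big\lceil\frac{\ln n_e}{\varepsilon}\Big\rceil .$$

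*There is an eleven-layer Transformer, with one head in five layers and none in the others, that has*

$$d=O\big(w+\sqrt{(w+n_v)n}\big),\qquad N=O\big((w+n_v)n\big),\qquad p=O\big(\log(wn_vn)\big)$$

*and MLP width $O(d)$. For every $i\ge n_v(2n+1)$ it satisfies*

$$\mathrm{cls}_i\ge(1-6\varepsilon)\gamma-\delta .$$

*If the representation is separated, a linear probe also attains $\mathrm{srs}_i\ge1-\delta$.*

**Corollary 3.3.** *For a perfect in-weights component, hidden size $O(n_e+\sqrt{(n_e+n_v)\lambda})$ suffices for $\mathrm{acc}_i\ge1-\delta$ and $\mathrm{srs}_i\ge1-\delta$ at all $i\ge Cn_v\lambda$, where $C$ is an absolute constant.*

**Proof sketch.** The network works in two steps. **1. Choose a factor.** Each factor is tested on a few fixed *witness* values. These are chosen so that any factor passing its tests is a good predictor, even if it is not the hidden one. **2. Learn the labels.** For the chosen factor only, the network records a compressed label histogram for each value, and returns the most frequent label. Arranging these tables as nearly square matrices gives the square root in $d$. Appendix C has the full proofs.

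### 3.2 Can more context compensate for a worse representation?

**Key points.** **1) Passing information from an image to its label permanently uses up attention capacity. 2) Depth does not remove this cost, and context length helps only logarithmically.**

**Definition 3.4.** *(Noisy representation) Let $\rho=\gamma/(1-1/n_v)$. In the representation $R_\alpha$, each $u^{(j)}$ equals $v^{(j)}$ with probability $\rho$ and is otherwise redrawn uniformly. The noise is independent across factors and is regarded as part of the image.*

This representation is separated and has score $\alpha$.

**Proposition 3.5.** *Consider any Transformer on $R_\alpha$ with attention size $N$ and precision $p$, of any depth and with any number of heads. Put $S=N\ln(4^{p+1}i+1)$. Then $\mathrm{cls}_i\le\gamma$, and*

$$\mathrm{cls}_i\le12\gamma\sqrt{\min\Big\{\frac{S}{(1-\alpha)^3n_e\kappa},\ \frac{S}{n_v\kappa},\ \frac{i\ln n_v}{n_v\kappa}\Big\}} .$$

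*Every probe satisfies*

$$\mathrm{srs}_i\le\frac1{n_e}+\sqrt{\frac{8S}{(1-\alpha)^3n_e\kappa}} .$$

*Terms with zero denominator are read as $+\infty$. The bounds remain true if the embeddings, projections, MLPs and readout are arbitrary position-dependent maps acting on one token at a time.*

**Proof sketch.** Given the last token, the update of all the matrices (1) can be undone. Hence whatever the state records about the current image increases its entropy, and this entropy cannot exceed $S$. Only an $O(1/\kappa)$ fraction of the recorded information concerns the next label. This limits what is learned about $\pi$. For the hidden factor, we compare with a sequence of purely random labels, where the entropy budget is divided among $n_e$ independent factors. Appendix D has the full proof.

### 3.3 When does in-context learning emerge?

**Key points.** **The two bounds meet, and the required size grows as the representation deteriorates.**

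**Corollary 3.6.** *Suppose that $\mathrm{cls}_i\ge\gamma/2$ is to be attainable for every representation of score $\alpha$, with precision logarithmic and context length polynomial in $n_en_v\kappa$. Up to logarithmic factors, the following are necessary and simultaneously sufficient:*

1. *context length $n_v\kappa$;*
2. *hidden size $n_e+\sqrt{(n_e+n_v)\kappa}$, at any fixed depth of at least eleven;*
3. *attention size $(n_e+n_v)\kappa$, with depth unrestricted, provided $\alpha\le0.9$.*

*Proof.* For sufficiency, apply Proposition 3.2 with $\varepsilon=1/24$ and $\delta=\gamma/4$.

For necessity, Proposition 3.5 gives $i=\Omega(n_v\kappa/\ln n_v)$ and $S=\Omega\big((n_v+(1-\alpha)^3n_e)\kappa\big)$. This proves items 1 and 3. Item 2 follows from $N\le\text{depth}\cdot d^2$ and from $d\ge n_e$, which the input requires. When $\alpha>0.9$ we have $\kappa<7$, so $\sqrt{n_e\kappa}$ is absorbed by $n_e$. ∎

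Any constant below 1 can replace 0.9.

**A better in-weights component lets a smaller model learn in context.** For $2/n_v\le\alpha\le0.9$, the threshold on $N$ is $\tilde\Theta((n_e+n_v)/\alpha)$. Closer to chance it grows as $\gamma^{-2}$. A model below the threshold needs $\ln i\ge\Omega((n_e+n_v)\kappa/N)-O(p)$. This is a counterpart, at the level of expressivity, to the dependence on model size that Fu et al. observe in training.

**Comparison with previous proof techniques.** The plan of first finding the factor and then retrieving the label comes from Fu et al. The observation that a reversible automaton gains entropy whenever it remembers its last symbol is due to Nayak (1999). Hadar et al. (2019) use strong data processing to bound the communication needed to estimate a correlation from unlimited samples. In their setting the whole transcript is charged. Here the state is rewritten at every token and only its size is bounded. Lemma D.2(b) is the step that handles this difference.

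## 4 Limitation

The lower bound concerns linear attention with exact sums and separate image and label tokens, which is the model Fu et al. analyze. It does not cover softmax attention, forgetting gates or convolutions. Optimality is in the worst case over representations of a given score. The $n_e$ term of the lower bound weakens as $\alpha\to1$, and we do not claim that our attention size is optimal there.

The construction uses eleven layers instead of three, and we do not show that training finds it. Its guarantee starts after $\tilde O(n_v\kappa)$ examples, so we make no pointwise comparison with the score formulas of Fu et al. Those formulas cannot hold as stated for very short contexts. With $\alpha=1$ and $n_e=2$, one example is independent of $e$, so $\mathrm{srs}_1=1/2$, whereas their recursion gives more than $3/4$.

## 5 Conclusion

In-context learning on the hidden factor task needs only a representation that beats chance. In the linear-attention model, the quantity $\kappa=\alpha/(\alpha-1/n_v)^2$ determines how the worst-case context length and model size depend on its quality.

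## A Notation and standard facts

In the appendices we write $m=n_e$, $q=n_v$ and $u_t=u(x_t)$. Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. Besides the chain rule, convexity and data processing, we use the following facts.

- **(F1)** For distributions $\xi,\zeta$, we have $\sum_a(\sqrt{\xi_a}-\sqrt{\zeta_a})^2\le D(\xi\|\zeta)$ and $\mathrm{TV}(\xi,\zeta)\le\sqrt{D(\xi\|\zeta)/2}$.
- **(F2)** A binomial variable $Z$ satisfies $\Pr[|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt\lambda]\le2e^{-\lambda}$. This is the relative-entropy Chernoff bound combined with (F1).
- **(F3)** (Hoeffding) Independent uniform signs $\epsilon_k$ satisfy $\Pr[|\sum_kz_k\epsilon_k|>\|z\|_2\sqrt{2\lambda}]\le2e^{-\lambda}$.
- **(F4)** (Donsker–Varadhan) Every function $f$ on a finite set satisfies $\mathbb E_\xi f\le D(\xi\|\zeta)+\ln\mathbb E_\zeta \exp(f)$.

## B Other related work

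**Capacity of attention.** The recurrent form (1) is due to Katharopoulos et al. (2020). H. Guo et al. (2026) study how many associations a single linear head can hold. Sanford et al. (2024) prove a size lower bound for induction heads in one layer. T. Guo et al. (2023) construct Transformers for in-context regression on top of a fixed representation.

**Streaming and information.** Our label codes are the sign sketches of Alon et al. (1999) and Charikar et al. (2002). Dividing information among coordinates under a null distribution follows Braverman et al. (2016) and Dagan and Shamir (2018). The use of relative-entropy dissipation to absorb an error term in Appendix D is modelled on estimates for diffusions by Bogachev et al. (2016).

## C Proof of Proposition 3.2 and Corollary 3.3

**Lemma C.1.** *Let $c$ and $z$ be integer-valued affine functions of a hidden state, with $|c|\le B$. Then $c\,\mathbf 1[z\le0]$ and $c\,\mathbf 1[z=0]$ can each be computed with at most four ReLU units.*

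*Proof.* Checking $z\le0$ and $z\ge1$ separately gives

$$c\,\mathbf 1[z\le0]=\mathrm{Relu}(c+B-2Bz)-\mathrm{Relu}(B-2Bz).$$

Also $\mathbf 1[z=0]=\mathbf 1[z\le0]-\mathbf 1[z+1\le0]$. ∎

Let $r=\min(q,n)$, and give each label $b$ a code $\mathbf c(b)\in\mathbb Z^r$. If $q\le n$, the codes are one-hot. Otherwise they are independent uniform vectors in $\{\pm1\}^n$, which we fix later. For $Z\in\mathbb R^q$ define

$$\tilde Z(b)=\frac{\mathbf c(b)\cdot\sum_{b'}Z(b')\mathbf c(b')}{\|\mathbf c(b)\|^2}.$$

The denominator does not depend on $b$.

**Lemma C.2.** *For fixed $Z$ and $b$, with probability at least $1-2e^{-\lambda}$ we have $|\tilde Z(b)-Z(b)|\le\|Z\|_2\sqrt{2\lambda/n}$.*

*Proof.* One-hot codes give zero error. For random codes, condition on $\mathbf c(b)$. The error is then a sum of independent signs whose squared coefficients total at most $\|Z\|_2^2/n$. Apply (F3). ∎

Next define $\mu_j(a)=\Pr[u^{(j)}=a]$ and

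$$g_{je}(a)=\max_b\Pr[v^{(e)}=b\mid u^{(j)}=a]-\frac1q\ \ge0,\qquad \Gamma_{je}=\sum_a\mu_j(a)g_{je}(a),$$

with $g_{je}(a)=0$ if $\mu_j(a)=0$. Given $(e,\pi)$, the best predictor based on $u^{(j)}$ has accuracy $1/q+\Gamma_{je}$. Guessing $v^{(j)}=u^{(j)}$ is one option, so $\frac1m\sum_j\Gamma_{jj}\ge\gamma$. Number the factors so that $\Gamma_{11}\ge\dots\ge\Gamma_{mm}$.

For a factor $j$ we use three terms.

- A value $a$ is *usable* if $g_{jj}(a)\min\{1,q\mu_j(a)\}\ge\varepsilon\gamma$.
- A usable value $a$ *exposes* $e$ if $g_{je}(a)\le(1-\varepsilon)g_{jj}(a)$.
- The factor $j$ is *bad for* $e$ if $\Gamma_{je}<(1-2\varepsilon)\Gamma_{jj}-2\varepsilon\gamma$.

**Lemma C.3.** *Each factor $j$ has a set $W_j$ of at most $\lceil\varepsilon^{-1}\ln m\rceil$ usable values such that, whenever $j$ is bad for $e$, some value in $W_j$ exposes $e$.*

*Proof.* If $\Gamma_{jj}=0$, then $j$ is never bad and we take $W_j=\emptyset$. Otherwise give value $a$ the weight $\mu_j(a)g_{jj}(a)$, for a total of $\Gamma_{jj}$.

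An unusable value has $g_{jj}(a)<\varepsilon\gamma$ or weight below $\varepsilon\gamma/q$. So the unusable values weigh at most $2\varepsilon\gamma$ in total. If the values exposing $e$ weigh $h$, the remaining usable values give

$$\Gamma_{je}\ge(1-\varepsilon)(\Gamma_{jj}-2\varepsilon\gamma-h)\ge(1-\varepsilon)\Gamma_{jj}-2\varepsilon\gamma-h.$$

Thus $h>\varepsilon\Gamma_{jj}$ whenever $j$ is bad for $e$.

Draw $\lceil\varepsilon^{-1}\ln m\rceil$ values independently in proportion to weight, and keep the usable ones. Each such $e$ remains unexposed with probability at most $1/m$. There are at most $m-1$ of them, so some draw exposes all. ∎

**Proof of Proposition 3.2.** A *witness* is a pair $\omega=(j,a)$ with $a\in W_j$. There are at most $\min(w,mq)$ witnesses. We reserve $w$ slots for them and leave unused slots at zero. The witness *occurs* at example $t$ if $u_t^{(j)}=a$.

Divide the first $q(2n+1)$ examples into three stages.

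- **Stage 1** consists of $n$ blocks of $q$ examples. Let $Z_\omega(b)$ count the blocks in which $\omega$ occurs and its first occurrence has label $b$.
- **Stage 2** consists of $q$ examples, used only for computation.
- **Stage 3** consists of $qn$ examples. Let $Z'_{j,a}(b)$ count those with $u^{(j)}=a$ and $y=b$.

For $\omega=(j,a)$, write $g=g_{jj}(a)$ and

$$\theta=1-(1-\mu_j(a))^q,\qquad \nu=n\theta(1/q+g),\qquad \Delta=n\theta\varepsilon g,\qquad \tau_\omega=\nu-\Delta/2>0.$$

The witness *passes* if $\tilde Z_\omega(b)\ge\tau_\omega$ for some $b$. Let $\hat\jmath$ be the first factor all of whose witnesses pass. On a query with $u^{(\hat\jmath)}=a$, the network will output

$$\hat f(a)\in\arg\max_b\tilde Z'_{\hat\jmath,a}(b).\tag{2}$$

We first implement (2) and then analyze it.

An image token holds $u$, and a label token holds $\mathbf c(y)$ in separate coordinates. The position embedding supplies the constant 1 and the position-dependent vectors named below. All other coordinates start at zero. Results are written to fresh coordinates unless stated otherwise, and every MLP uses Lemma C.1.

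**Layer 1.** Arrange the $n$ blocks in a grid with $n_2=\lceil\sqrt{n/w}\rceil$ columns and $n_1=\lceil n/n_2\rceil$ rows. Give the $k$-th example of a block the *stamp* $q+k$. At a Stage 1 image token, let $\mathbf s\in\mathbb Z^{n_2}$ hold the stamp in the block's column and zeros elsewhere. At other tokens let $\mathbf s=0$. For each witness $(j,a)$, the MLP writes $\mathbf 1[u^{(j)}=a]\,\mathbf s$.

**Layer 2.** The head takes this $wn_2$-vector as its value. Its key and query are the one-hot row of the block in Stage 1, and zero elsewhere. In its own column, a label token therefore reads the sum of the stamps of all occurrences of $\omega$ so far in its block.

Stamps are distinct and lie in $(q,2q]$. So this sum equals the token's own stamp exactly when its example is the first occurrence.

Let $\mathbf s'$ hold the stamp in the block's column at Stage 1 label tokens, and $-1$ in all other entries and at all other tokens. The MLP writes the number $z_\omega$ of columns in which the sum read for $\omega$ equals the entry of $\mathbf s'$. Thus $z_\omega=1$ at the label token of each first occurrence, and $z_\omega=0$ everywhere else.

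**Layer 3.** The key is the label code and the value is $(z_\omega)_\omega$. The query is $\mathbf c(b)$ at the $b$-th label token of Stage 2, and zero elsewhere. That token reads the integers $\|\mathbf c(b)\|^2\tilde Z_\omega(b)$, and the MLP writes the flags $\mathbf 1[\tilde Z_\omega(b)\ge\tau_\omega]$. At other tokens the flags vanish because $\tau_\omega>0$.

**Layer 4.** A head with key and query 1 sums the flags. The MLP writes $\mathrm{fail}_\omega=1$ if the sum for $\omega$ is zero, and $0$ otherwise. After Stage 2, this indicates that $\omega$ does not pass.

**Layers 5 and 6.** The first MLP writes $\mathrm{ok}_j=\mathbf 1[\sum_{a\in W_j}\mathrm{fail}_{(j,a)}\le0]$. The second writes

$$\mathrm{sel}_j=\mathbf 1\Big[1-\mathrm{ok}_j+\sum_{j'<j}\mathrm{ok}_{j'}\le0\Big]\qquad\text{and}\qquad \hat u=\sum_ju^{(j)}\mathrm{sel}_j .$$

Each summand of $\hat u$ is one gate of Lemma C.1. After Stage 2, image tokens have $\hat u=u^{(\hat\jmath)}$ whenever $\hat\jmath$ exists. All label tokens have $\hat u=0$.

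**Layers 7 and 8.** Arrange the Stage 3 examples in a square grid of side $\lceil\sqrt{qn}\rceil$. The MLP of Layer 7 writes $\hat u$ times the one-hot column vector, which is zero outside Stage 3. The head of Layer 8 uses this as its value and the one-hot row as its key. Its query is the one-hot row at Stage 3 label tokens, and zero elsewhere.

The MLP adds the entry read in the token's own column to $\hat u$. Each Stage 3 label token now holds the value $u^{(\hat\jmath)}$ of its image. Other label tokens still hold zero.

**Layers 9 and 10.** Split $[q]$ into consecutive groups of $\ell=\lceil\sqrt{q/r}\rceil$ values, the last possibly shorter. Layer 9 writes the one-hot vector $\mathbf g$ of the group containing $\hat u$, with $\mathbf g=0$ if $\hat u=0$. The offset within the group is the affine function $o=\hat u-\ell\sum_k(k-1)\mathbf g_k$. Layer 10 writes $\ell$ slots of dimension $r$, with the token's label code in slot $o$ and zeros in the others. This vector is zero at image tokens.

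**Layer 11.** The head uses that vector as its value and $\mathbf g$ as its key and query. Only Stage 3 label tokens contribute. The MLP extracts slot $o$. At a later image token with $u^{(\hat\jmath)}=a$, the result is $\sum_bZ'_{\hat\jmath,a}(b)\mathbf c(b)$. The readout takes its inner products with the label codes, which yields (2).

**Size.** The five heads have the following dimensions.

| Layer | 2 | 3 | 4 | 8 | 11 |
|---|---|---|---|---|---|
| Key | $n_1$ | $r$ | $1$ | $\lceil\sqrt{qn}\rceil$ | $\lceil q/\ell\rceil$ |
| Value | $wn_2$ | $w$ | $w$ | $\lceil\sqrt{qn}\rceil$ | $\ell r$ |

We have $n_1n_2\le2n$, $n_1\le\sqrt{wn}+1$ and $wn_2\le\sqrt{wn}+w$. Each of $r$, $\ell r$ and $\lceil q/\ell\rceil$ is $O(\sqrt{qn})$. These give the stated bounds on $N$, $d$ and the MLP width.

All positions after Stage 3 share one embedding and add nothing to any matrix (1). All activations are integers bounded by a polynomial in $wqn$, whatever the context length.

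**Performance analysis.** Given $(e,\pi)$, all the counts $Z_\omega(b)$ and $Z'_{j,a}(b)$ are binomial and independent of the codes. Let $\mathcal E$ be the event that the estimates of (F2) and Lemma C.2 hold for all of them. A union bound gives $\Pr[\mathcal E^c]\le8mq^2e^{-\lambda}=\delta$. Fix codes for which this bound holds over the random sequence alone, and work on $\mathcal E$.

**In-context comp. score.** Fix a witness $\omega=(j,a)$. Since $\theta\ge\frac12\min\{1,q\mu_j(a)\}$, usability gives $\theta g\ge\varepsilon\gamma/2$. It also gives $g\ge\varepsilon\gamma$, and hence $g/(1/q+g)\ge\varepsilon\gamma/\alpha$. Therefore

$$\frac{\Delta^2}{\nu}=n\varepsilon^2\,\theta g\,\frac{g}{1/q+g}\ge\frac{n\varepsilon^4}{2\kappa}\ge150\lambda.$$

As $\Delta\le\nu$, this implies $\nu\ge\lambda$.

If $j=e$, the largest mean of $Z_\omega(b)$ over $b$ is $\nu$. If $a$ exposes $e$, all the means are at most $\nu-\Delta$. In either case, (F2) gives

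$$|Z_\omega(b)-\mathbb EZ_\omega(b)|\le3\sqrt{\lambda\nu},\qquad Z_\omega(b)\le4\nu.$$

Since $\sum_bZ_\omega(b)\le n$, we get $\|Z_\omega\|_2^2\le4\nu n$. Lemma C.2 then gives

$$|\tilde Z_\omega(b)-\mathbb EZ_\omega(b)|\le(3+\sqrt8)\sqrt{\lambda\nu}<\Delta/2 .$$

So every witness of $e$ passes, and every witness exposing $e$ fails. Hence $\hat\jmath$ exists, $\hat\jmath\le e$, and by Lemma C.3 it is not bad for $e$. The ordering of the factors yields

$$\Gamma_{\hat\jmath e}\ge(1-2\varepsilon)\Gamma_{ee}-2\varepsilon\gamma.\tag{3}$$

Suppose the representation is separated. For $j\ne e$ we have $\Gamma_{je}=0$, while $(1-2\varepsilon)\Gamma_{jj}-2\varepsilon\gamma\ge(1/2-3\varepsilon)\gamma>0$. So every $j\neq e$ is bad for $e$, and $\hat\jmath=e$. The probe that reads $(\mathrm{sel}_j)_j$ attains $\mathrm{srs}_i\ge1-\delta$.

**In-context learning score.** For $f:[q]\to[q]$, let $A(f)$ be the accuracy of $f(u^{(\hat\jmath)})$ on a fresh example, and let $\hat A(f)$ be its accuracy on Stage 3. Write $A^*$ and $\hat A^*$ for their maxima over $f$, so that $A^*=1/q+\Gamma_{\hat\jmath e}$. Put $\sigma=\sqrt{\lambda/n}$.

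Apply (F2) to the $q$ cells $(a,f(a))$, and then the triangle inequality in $\mathbb R^q$. This gives

$$\Big|\sqrt{\hat A(f)}-\sqrt{A(f)}\Big|\le\sigma\quad\text{for every }f.\tag{4}$$

By $\|Z\|_2^2\le\|Z\|_1\|Z\|_\infty$ and Cauchy–Schwarz, $\sum_a\|Z'_{\hat\jmath,a}\|_2\le qn\sqrt{\hat A^*}$. Lemma C.2 and (2) therefore give

$$\hat A(\hat f)\ge\hat A^*-2\sqrt2\,\sigma\sqrt{\hat A^*},\qquad\text{so}\qquad\sqrt{\hat A(\hat f)}\ge\sqrt{\hat A^*}-3\sigma.$$

Using (4) twice, $\sqrt{A(\hat f)}\ge\sqrt{A^*}-5\sigma$. Hence $A(\hat f)\ge A^*-10\sigma\sqrt{A^*}$. The choice of $n$ gives

$$10\sigma\sqrt{A^*}\le\varepsilon\gamma\sqrt{A^*/\alpha}\le\varepsilon\max\{\gamma,\Gamma_{\hat\jmath e}\},$$

because $A^*/\alpha\le\max\{1,\Gamma_{\hat\jmath e}/\gamma\}$. Combining this with (3),

$$A(\hat f)\ge\frac1q+(1-3\varepsilon)\Gamma_{ee}-3\varepsilon\gamma .$$

The right side is at most 1, so $\mathcal E^c$ costs at most $\delta$ in expectation. Averaging over $e$ gives $\mathrm{cls}_i\ge(1-6\varepsilon)\gamma-\delta$. ∎

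**Proof of Corollary 3.3.** Take $\varepsilon=1/10$. Here $\kappa\le4$, so $n=O(\lambda)$. For each $j$, the value 1 is usable and exposes every $e\ne j$. We may therefore take $W_j=\{1\}$ and $w=m$.

On $\mathcal E$ we have $\hat\jmath=e$. The vector $Z'_{e,a}$ is supported on $\pi(a)$. That entry has mean $n>\lambda$, so it is positive by (F2). Since $\sqrt{2\lambda/n}<1/2$, Lemma C.2 gives $\hat f(a)=\pi(a)$ for every $a$. ∎

## D Proof of Proposition 3.5

Let $M_s$ be the collection of all the matrices (1) after $s$ tokens, with $M_0=0$. Each entry of $M_{2i}$ takes at most $4^{p+1}i+1$ values, so $H(M_{2i})\le S$ under every input distribution.

**Lemma D.1.** *Given the token at position $s$, each of $M_{s-1}$ and $M_s$ determines the other. Consequently, if the pairs $(u_t,y_t)$ are independent across $t$, then*

$$\sum_{t\le i}\big[I(M_{2t-1};u_t)-I(M_{2t-1};y_t)\big]\le S.\tag{5}$$

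*Proof.* The forward direction is the computation of the network. For the reverse, suppose we know $M_s$ and the token's input to some layer. This input determines the layer's queries, keys and values. Together with $M_s$, the queries determine the head outputs, and hence the input to the next layer. By induction we recover every $\mathbf k_s\mathbf v_s^{\rm T}$, and subtracting gives $M_{s-1}$.

Since $u_t$ is independent of $M_{2t-2}$, it follows that

$$H(M_{2t-1})=H(M_{2t-1}\mid u_t)+I(M_{2t-1};u_t)=H(M_{2t-2})+I(M_{2t-1};u_t).$$

Likewise,

$$H(M_{2t})\ge H(M_{2t}\mid y_t)=H(M_{2t-1}\mid y_t)=H(M_{2t-1})-I(M_{2t-1};y_t).$$

Summing over $t$ gives (5). ∎

Let $U$ be uniform on $[q]$, and write $K\xi=\rho\xi+(1-\rho)U$. Put $\eta=\rho^2/\alpha$. From $\alpha=\rho+(1-\rho)/q$ we obtain

$$\eta\le\rho\le\alpha,\qquad\rho\le2\gamma,\qquad\eta\le4/\kappa.\tag{6}$$

Part (a) of the next lemma is a standard kind of strong data processing inequality. We include its proof for the constant.

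**Lemma D.2.** *Let $\xi,\zeta$ be distributions on $[q]$.*

*(a) $D(K\xi\|U)\le\eta D(\xi\|U)$.*

*(b) If $\rho<1$, then*

$$D(U\|K\zeta)\le D(\xi\|\zeta)+\frac{4\eta}{(1-\rho)^3}D(\xi\|U).$$

*Proof.* Let $\mathbb E$ average over a uniform $a\in[q]$. Put $X=q\xi_a$, $Y=q\zeta_a$, $F=1-\rho+\rho X$ and $G=1-\rho+\rho Y$. Since $X,Y\le q$, we have $\alpha X\le F$ and $\alpha Y\le G$.

(a) Let $\varphi(x)=x\ln x-x+1$. As functions of $X$, both $\varphi(F)$ and $\eta\varphi(X)$ vanish at 1 together with their first derivatives. Their second derivatives satisfy $\rho^2/F\le\eta/X$ on $(0,q]$. So $\varphi(F)\le\eta\varphi(X)$, and averaging proves (a).

(b) Expanding the logarithms gives

$$D(U\|K\zeta)=D(K\xi\|K\zeta)+\mathbb E\Big[(F-1)\ln\frac GF\Big]+D(U\|K\xi).\tag{7}$$

The first term is at most $\rho D(\xi\|\zeta)$ by joint convexity. For the other two, put

$$c=\frac{4\eta}{1-\rho}\ \ge\ 4\rho^2\max\Big\{\frac1\alpha,\frac1{1-\rho}\Big\}.$$

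The integrand of the middle term is positive only if $1<X<Y$ or $Y<X<1$. By $|\ln(G/F)|\le|G-F|/\sqrt{FG}$, it is at most

$$\rho^2\,|\sqrt X-1|\,|\sqrt Y-\sqrt X|\cdot\frac{(\sqrt X+1)(\sqrt X+\sqrt Y)}{\sqrt{FG}} .$$

In the first case the fraction is at most $4\sqrt{XY/(FG)}\le4/\alpha$. In the second it is at most $4/(1-\rho)$. By Cauchy–Schwarz and (F1), the middle term is therefore at most

$$c\sqrt{D(\xi\|U)D(\xi\|\zeta)}\le(1-\rho)D(\xi\|\zeta)+\frac{c^2}{4(1-\rho)}D(\xi\|U).$$

For the last term, $(\sqrt X+1)^2/F$ is at most $4/\alpha$ when $X\ge1$, and at most $4/(1-\rho)$ when $X<1$. Hence

$$D(U\|K\xi)=\mathbb E[F-1-\ln F]\le\mathbb E\frac{(F-1)^2}F\le c\,\mathbb E(\sqrt X-1)^2\le c\,D(\xi\|U).$$

Substituting in (7) proves (b), because $\eta\le\rho$ gives

$$c+\frac{c^2}{4(1-\rho)}=\frac{4\eta\,[(1-\rho)^2+\eta]}{(1-\rho)^3}\le\frac{4\eta}{(1-\rho)^3}.\qquad∎$$

**Proof of Proposition 3.5.** Under $R_\alpha$, and given $(e,\pi)$, the vector $u_t$ is uniform on $[q]^m$. Given also $u_t$, the label equals $\pi(u_t^{(e)})$ with probability $\rho$ and is otherwise uniform.

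All hidden states of the query token, and hence the prediction $\hat y$, are functions of $(M_{2i},u_{i+1})$. Put $\beta=\Pr[\hat y=\pi(u_{i+1}^{(e)})]$. Then

$$\mathrm{cls}_i=\rho\,(\beta-1/q)\le\gamma.\tag{8}$$

**The cost of finding the factor.** Assume $\alpha<1$, so that $\rho<1$. Fix $(e,\pi)$, and let $P$ be the resulting law of the context. Let $Q$ be the law under which all $u_t$ and $y_t$ are independent and uniform. Both laws have full support, so the following divergences are finite:

$$D_s=D(Q_{M_s}\|P_{M_s}).$$

Fix $t$. Let $\xi$ and $\zeta$ be the conditional laws of $\pi(u_t^{(e)})$ given $M_{2t-1}$, under $Q$ and $P$ respectively.

Under both laws, $u_t$ is uniform and independent of $M_{2t-2}$. The pair $(M_{2t-1},\pi(u_t^{(e)}))$ is a function of $(M_{2t-2},u_t)$. Data processing and the chain rule give

$$D_{2t-1}+\mathbb E_QD(\xi\|\zeta)\le D_{2t-2}.$$

Given $M_{2t-1}$, the label has law $U$ under $Q$ and law $K\zeta$ under $P$. Since $M_{2t}$ is a function of $(M_{2t-1},y_t)$,

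$$D_{2t}\le D_{2t-1}+\mathbb E_QD(U\|K\zeta).$$

Add these inequalities and apply Lemma D.2(b). As $\mathbb E_QD(\xi\|U)=I_Q(M_{2t-1};u_t^{(e)})$, we obtain

$$D_{2t}-D_{2t-2}\le\frac{4\eta}{(1-\rho)^3}\,I_Q\big(M_{2t-1};u_t^{(e)}\big).\tag{9}$$

The coordinates of $u_t$ are independent, so $\sum_eI_Q(M_{2t-1};u_t^{(e)})\le I_Q(M_{2t-1};u_t)$. Also $I_Q(M_{2t-1};y_t)=0$. Sum (9) over $t$, average over $(e,\pi)$, and apply (5) under $Q$:

$$\mathbb E_{e,\pi}D_{2i}\le\frac{4\eta S}{(1-\rho)^3m}.$$

If $M_{2i}$ were drawn from $Q$, independently of $(e,\pi,u_{i+1})$, we would have $\beta=1/q$ and $\mathrm{srs}_i=1/m$. By (F1), Jensen's inequality and (6),

$$\max\Big\{\beta-\frac1q,\ \mathrm{srs}_i-\frac1m\Big\}\le\sqrt{\frac{2\eta S}{(1-\rho)^3m}}\le\sqrt{\frac{8S}{(1-\alpha)^3m\kappa}} .$$

This proves the bound on $\mathrm{srs}_i$. With (8), it also proves the first term in the bound on $\mathrm{cls}_i$.

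**The cost of learning the labels.** Define

$$J=I(\pi;M_{2i}\mid e),\qquad J_t=I(M_{2t-1};y_t\mid e,\pi).$$

An image token cannot increase $I(\pi;M_s\mid e)$, because it is independent of $(e,\pi)$ and of the past. A label token increases it by at most

$$I(\pi;y_t\mid M_{2t-1},e)\le I(\pi,M_{2t-1};y_t\mid e)=J_t,$$

where the equality holds because $y_t$ is uniform given $(e,\pi)$. Thus $J\le\sum_tJ_t$.

Apply Lemma D.2(a) to the conditional law of $\pi(u_t^{(e)})$ given $(M_{2t-1},e,\pi)$. This gives

$$J_t\le\eta\,I(M_{2t-1};u_t^{(e)}\mid e,\pi)\le\eta\min\{\ln q,\ I(M_{2t-1};u_t\mid e,\pi)\}.$$

The examples are independent given $(e,\pi)$, so (5) yields $(1-\eta)\sum_tJ_t\le\eta S$. If $\eta\le1/2$, this gives $J\le2\eta S$. If $\eta>1/2$, the same bound follows from $J\le H(M_{2i})\le S$. Hence

$$J\le\eta\min\{2S,\ i\ln q\}.\tag{10}$$

It remains to convert information into accuracy. For $f:[q]\to[q]$, let $V_f=\#\{a:f(a)=\pi(a)\}$. For uniform $\pi$ and $0\le k\le q$,

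$$\mathbb E\binom{V_f}k\le\binom qk\frac{(q-k)!}{q!}=\frac1{k!}.$$

By the binomial theorem, $\mathbb E\,x^{V_f}\le\exp(x-1)$ for every $x\ge1$.

Let $V=q\Pr[\hat y=\pi(u_{i+1}^{(e)})\mid M_{2i},e,\pi]$, so that $\mathbb EV=q\beta$. For fixed $(M_{2i},e)$, conditioning on the other coordinates of the query writes $V$ as an average of variables $V_f$. By convexity, $\mathbb E\,x^V\le\exp(x-1)$ if $\pi$ is drawn independently of $(M_{2i},e)$. Fact (F4) now gives

$$q\beta\ln x\le J+x-1.$$

We may assume $q\beta\ge1$, since otherwise $\mathrm{cls}_i<0$. Taking $x=q\beta$ gives $J\ge\varphi(q\beta)\ge(\sqrt{q\beta}-1)^2$. Therefore $\beta-1/q\le2\sqrt{J/q}$. Together with (6), (8) and (10),

$$\mathrm{cls}_i\le4\gamma\sqrt{\frac{4\min\{2S,\ i\ln q\}}{q\kappa}}\le12\gamma\sqrt{\frac{\min\{S,\ i\ln q\}}{q\kappa}} .$$

This proves the remaining two terms.

The argument used only that tokens interact through (1). It therefore holds for arbitrary position-dependent maps acting on one token at a time. ∎
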